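# The Smoothed Complexity of the Absolute Value Equation under Gaussian Perturbation of an Arbitrary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the NP-hard absolute value equation $Ax-|x|=b$ in $N$ unknowns when $A=A_0+\sigma G$, where $A_0$ and $b$ are fixed and arbitrary and $G$ has independent standard Gaussian entries. We prove that the expected number of solutions is at most $(2N)^Ce^{C/\sigma^2}$. We give a randomized algorithm that lists all solutions, with probability at least $1-\delta$, in $(N/\delta)^Ce^{C/\sigma^2}$ real arithmetic operations. The constant $C$ is absolute, so neither bound depends on $A_0$ or $b$. In bounds of this form the order $1/\sigma^2$ of the exponent cannot be improved. Under the randomized Gap Exponential Time Hypothesis, a Turing machine cannot improve it even for deciding solvability.

**Keywords:** absolute value equation; smoothed analysis; smoothing function; Kac–Rice formula; complementarity

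**AMS Subject Classification:** 90C33; 68Q25; 65H10; 60B20

## 1 Introduction

This paper is about the absolute value equation
$$(AVE)\qquad Ax-|x|=b$$
and its square general form
$$(GAVE)\qquad Ax+B|x|=b,$$
with data $A,B\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$. We write $\mathrm{Sol}$ for the solution set. Deciding whether it is empty is NP-hard [2], and (AVE) contains the linear complementarity problem [3]. Polynomial algorithms are known under structural assumptions, for instance when all singular values of $A$ exceed $1$; see the survey [4].

For general matrices one uses heuristics, which are usually judged on random instances. Mangasarian [5] uses concave minimization. Abdallah, Haddou and Migot [1] combine it with smoothing functions in order to reduce the number of failures. Their tables report between 2 and 19 failures per 100 random instances. This raises two questions. Does randomness in $A$ really make the equation tractable, so that the failure rate can be made arbitrarily small at polynomial cost? If so, how much randomness is needed?

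We answer both in the smoothed model of Spielman and Teng [6]. An adversary chooses $A_0$, $B$ and $b$, and then
$$A=A_0+\sigma G,$$
where $G$ has independent $\mathcal N(0,1)$ entries. The algorithm does not see $A_0$. An *operation* is an exact arithmetic operation, a square root, a comparison, or a sample from a fixed distribution on $\mathbb R$. Norms are Euclidean or spectral.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds for all $A_0$, $b$, $\sigma>0$ and $\|B\|\le1$.*

*(i) $\mathbb E\,|\mathrm{Sol}|\le(2N)^Ce^{C/\sigma^2}$.*

*(ii) Given $A,B,b,\sigma$ and $\delta\in(0,1/2]$, the algorithm of Section 4 stops after at most $(N/\delta)^Ce^{C/\sigma^2}$ operations. It outputs only exact solutions of (GAVE). With probability at least $1-\delta$ over $G$ and its own random choices, it outputs all of them.*

**Theorem 1.2.** *Consider (AVE).*

*(i) There is $c>0$ such that, for all $N$ and all $\sigma\le c$, some $A_0,b$ give $\mathbb E\,|\mathrm{Sol}|\ge c\exp(c\min\{N,\sigma^{-2}\})$.*

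*(ii) For every $C$ there is $c>0$ such that no algorithm achieves the guarantee of Theorem 1.1(ii) in $(N/\delta)^Ce^{c/\sigma^2}$ operations.*

*(iii) Assume the randomized Gap Exponential Time Hypothesis, stated in Section 5. For every $C$ there is $c>0$ such that no probabilistic Turing machine reading the digits of the data decides solvability, with error probability at most $\delta$, in time $(N/\delta)^Ce^{c/\sigma^2}$.*

Thus Gaussian noise of size $1/\sqrt{\log N}$ per entry gives polynomial time with inverse polynomial failure probability, however large or badly conditioned $A_0$ is. The noise does not reduce the problem to the singular value criterion above. For $A_0=0$ and fixed $\sigma$, the number of singular values of $A$ below $1$ is of order $\sqrt N$.

Smoothed bounds are known for linear systems [7], for complex polynomial systems [8], and for the number of real roots of polynomial systems [9]. We know of no published result like Theorem 1.1 for (AVE). Several of our tools come from other subjects.

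- Counting zeros by the Kac–Rice formula follows [9, 10].
- Integral formulas for moments of determinants, as in Lemma 2.1, are standard in random matrix theory; see for example [11].
- Capturing a few singular directions with Gaussian columns is the idea of the randomized range finder [12].
- Conditioning a Gaussian matrix on the past of an iteration is Bolthausen's technique [13]. We apply it to linear solves and combine it with the row-by-row argument of [7].

**Normalization.** In Sections 2–4 we divide the equation by $\sigma$, so that
$$A=A_0+G,\qquad \|B\|\le\ell:=\max\{1,1/\sigma\}.$$
We put $L=\ell^2+\log(N/\delta)$. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants.

Almost surely $A$ and all matrices $A+BD$, with $D$ a diagonal sign matrix, are invertible. Hence each orthant contains at most one solution. The case $b=0$ is trivial, so we assume $b\ne0$. By Cramer's rule, almost surely no solution has a zero component. We also use that a $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$ [14].

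**The method.** We smooth the absolute value as in [15], setting
$$f_\mu(x)=B\Big(\sqrt{x_i^2+\mu^2}\Big)_{i\le N}.$$
We then add $K=O(L)$ slack variables $y$ along the columns of a Gaussian matrix $W$:
$$Ax+\tfrac{\eta}{\sqrt K}\,Wy+f_\mu(x)=b. \tag{1}$$
Once $K$ suitable coordinates of $(x,y)$ are fixed, a fixed point iteration computes the others. The iteration map need not be a contraction, but with high probability it contracts the vectors that it actually meets. We search the $K$ coordinates on finer and finer grids and discard the points where $y$ is too large. The integral that counts solutions also bounds the number of surviving points.

Section 2 counts and locates the solutions. Section 3 proves the convergence of the iteration. Section 4 presents the algorithm, and Section 5 proves the lower bounds.

## 2 Number of solutions

For $S\in\mathbb R^{N\times N}$ and $s,t>0$ put
$$g_S(s)=\log\det(S^\top S+s^2I),\qquad \tau_S(s)=\operatorname{tr}(S^\top S+s^2I)^{-1},$$
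$$\Lambda_S(t)=\max_{s>0}\{g_S(s)-(s-t)^2\}.$$
The function being maximized has derivative $2s(\tau_S(s)+t/s-1)$. So the maximizer is the unique root of $\tau_S(s)+t/s=1$. It lies in $[t,t+\sqrt N]$ and increases with $t$.

For a parameter $\kappa\ge64\ell^2$, define $\omega$ and $\eta$ by
$$\tau_{A_0}(\omega)+\kappa/\omega^2=1,\qquad \eta=\kappa/\omega. \tag{2}$$
Then $\omega$ is the maximizer for $\Lambda_{A_0}(\eta)$, and
$$\kappa\le\omega^2\le N+\kappa,\qquad (N+1)^{-1/2}\le\eta\le\sqrt\kappa. \tag{3}$$

We begin with three lemmas. The first shows that $\Lambda_S$ describes the regularized determinant of $S+G$.

**Lemma 2.1.** *For all $S$ and $t>0$,*
$$\mathbb E\,e^{g_{S+G}(t)}\le(t+\sqrt N+2)^2e^{\Lambda_S(t)},\qquad
\mathbb E\,e^{-g_{S+G}(t)/2}\le\Big(\frac{t+\sqrt N+1}{t}\Big)^2e^{-\Lambda_S(t)/2}.$$

*Proof.* By the Cauchy–Binet formula,
$$e^{g_S(t)}=\sum_{|I|=|J|}t^{2(N-|I|)}\det(S_{IJ})^2. \tag{4}$$
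Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $i$ has second moment $i!$. Expand the minors of $S+G$ in (4). In the expectation, the square of a minor of $S$ of order $N-p$ has coefficient
$$\sum_i\binom pi^2i!\,t^{2(p-i)}=\frac1\pi\int_{\mathbb C}|t+z|^{2p}e^{-|z|^2}d^2z.$$
Therefore
$$\mathbb E\,e^{g_{S+G}(t)}=\frac1\pi\int_{\mathbb C}e^{g_S(|z|)-|z-t|^2}d^2z\le\int_0^\infty2s\,e^{g_S(s)-(s-t)^2}ds.$$
The exponent is at most $\Lambda_S(t)$, and its derivative is at most $-2$ for $s\ge R:=t+\sqrt N+1$. So the integral is at most $(R^2+R+\frac12)e^{\Lambda_S(t)}$, which proves the first bound.

For the second bound, write
$$e^{-g_{S+G}(t)/2}=(2\pi)^{-N/2}\int e^{-(\|(S+G)h\|^2+t^2\|h\|^2)/2}dh.$$
Take the expectation and substitute $y=h/\sqrt a$, where $a=1+\|h\|^2=(1-\|y\|^2)^{-1}$. This gives
$$(2\pi)^{-N/2}\int_{\|y\|<1}a\,e^{-(\|Sy\|^2+t^2(a-1))/2}dy.$$
Let $s$ be the maximizer for $\Lambda_S(t)$ and put $d=t\sqrt a-s/\sqrt a$. Then
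$$t^2(a-1)=s^2\|y\|^2-(s-t)^2+d^2.$$
Since $\sqrt a\le(|d|+s)/t$, we have $ae^{-d^2/2}\le(1+s)^2/t^2$. Integrating the remaining Gaussian over $\mathbb R^N$ gives the result. $\square$

The next lemma shows that a perturbation of $A_0$ of norm $\ell$ leaves the relevant values of $s$ close to $\omega$. Fix a set $\mathcal S\subset[\omega/2,2\omega]$ of at most $4\omega^2$ points. We require that it contains both endpoints and that the squares of consecutive points differ by at most $1$.

**Lemma 2.2.** *If $\|S-A_0\|\le\ell$, then $\Lambda_S(\eta)\le5\kappa+\max_{s\in\mathcal S}\{g_S(s)-s^2\}$.*

*Proof.* Let $\varepsilon=\kappa/\omega^2=\eta/\omega$, so that $\tau_{A_0}(\omega)=1-\varepsilon$. Young's inequality and the bound $2\ell^2/\varepsilon\le\omega^2/32$ give
$$(1-\tfrac\varepsilon2)A_0^\top A_0-\tfrac{\omega^2}{32}I\preceq S^\top S\preceq(1+\tfrac\varepsilon2)A_0^\top A_0+\tfrac{\omega^2}{16}I.$$
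Consequently
$$\tau_S(2\omega)\le\frac{1-\varepsilon}{1-\varepsilon/2}\le1-\frac{\eta}{2\omega},\qquad \tau_S(\omega/2)\ge\frac{1-\varepsilon}{1+\varepsilon/2}\ge1-2\varepsilon.$$
By the first inequality, the maximizer $s_*$ for $\Lambda_S(\eta)$ is at most $2\omega$. Hence $\Lambda_S(\eta)\le g_S(s_*)-s_*^2+4\kappa$.

As a function of $s^2$, the expression $g_S(s)-s^2$ has derivative $\tau_S(s)-1$. If $s_*<\omega/2$, replacing $s_*$ by $\omega/2$ lowers it by at most $2\varepsilon\omega^2/4=\kappa/2$. Otherwise, rounding $s_*$ up to $\mathcal S$ lowers it by at most $1$. $\square$

In the next two statements $f:\mathbb R^N\to\mathbb R^N$ is any $\ell$-Lipschitz map and $b$ is any vector. We put $F_0(x)=A_0x+f(x)-b$.

**Lemma 2.3.** *Let $s\in\mathcal S$, $Q=(A_0^\top A_0+s^2I)^{1/2}$ and $\Phi(x)=(sx,F_0(x))$. Define*
$$\nu_s(\Omega)=(2\pi)^{-N/2}\int_\Omega(1+\|\Phi\|)\,e^{-\|\Phi\|^2/2}\det(D\Phi^\top D\Phi)^{1/2}dx.$$
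*Then, for all $i$ and $t>0$,*
$$\nu_s(\mathbb R^N)\le4\sqrt N\,e^{4\ell^2},\qquad \nu_s\{|x_i|\le t\|Q^{-1}e_i\|\}\le4\sqrt{2tN}\,e^{4\ell^2}.$$

*Proof.* Use the variable $z=Qx$. Then $\Phi=Uz+h(z)$, where $U=\binom{sI}{A_0}Q^{-1}$ has orthonormal columns and $h(z)=(0,f(Q^{-1}z)-b)$. We have $s\ge4\ell$ and $\tau_{A_0}(s)\le4$. So $h$ is $\frac14$-Lipschitz, and the Frobenius norm of $Dh$ is at most $2\ell$.

It follows that $\psi(z)=U^\top\Phi=z+U^\top h(z)$ is a bijection, that $\|(D\psi)^{-1}\|\le\frac43$, and that $\psi^{-1}-\mathrm{id}$ is $\frac13$-Lipschitz. Put $E=(I-UU^\top)Dh$. With derivatives taken in $z$,
$$\det(D\Phi^\top D\Phi)=\det(D\psi^\top D\psi+E^\top E)\le\det(D\psi)^2\,e^{\|E(D\psi)^{-1}\|_F^2}\le\det(D\psi)^2e^{8\ell^2}.$$
Since $\|\Phi\|\ge\|\psi\|$, we also have
$$(1+\|\Phi\|)e^{-\|\Phi\|^2/2}\le2(1+\|\psi\|)e^{-\|\psi\|^2/2}.$$
Change variables to $\psi$ and apply the Cauchy–Schwarz inequality. For a standard Gaussian vector $g$, we obtain
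$$\nu_s(\Omega)\le4\sqrt N\,e^{4\ell^2}\,\mathbb P\big(g\in\psi(Q\Omega)\big)^{1/2}.$$
This proves the first bound.

For the second, $Q\Omega=\{|\langle a,z\rangle|\le t\}$ for a unit vector $a$. Along every line parallel to $a$, the function $\langle a,\psi^{-1}\rangle$ increases at rate at least $\frac23$. Each such line therefore meets $\psi(Q\Omega)$ in length at most $3t$. So the probability above is at most $2t$. $\square$

For $x\ne0$, the Gaussian vector $Ax+f(x)-b$ has density
$$p(x)=(2\pi\|x\|^2)^{-N/2}\exp\Big(-\frac{\|F_0(x)\|^2}{2\|x\|^2}\Big)$$
at the origin. Let $\mathbb P_x$ and $\mathbb E_x$ refer to the law of $A$ conditioned on this vector being zero. Put $J=A+Df(x)$ and define
$$\mathcal I(\Omega)=\int_\Omega p(x)\big(\mathbb E_x\det(J^\top J+\eta^2I)\big)^{1/2}dx.$$
We also write
$$\Omega_\rho=\{\rho/4\le\|x\|\le4\rho\},\qquad q_i=\|(A_0^\top A_0+I)^{-1/2}e_i\|.$$

**Proposition 2.4.** *There is an absolute constant $C$ such that, with $Z(\kappa)=(Ne^\kappa)^C$, for all $i$ and $\rho,t>0$,*
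$$\mathcal I(\Omega_\rho)\le Z(\kappa),\qquad \mathcal I\big(\Omega_\rho\cap\{|x_i|\le t\rho q_i\}\big)\le\sqrt t\,Z(\kappa).$$

*Proof.* Put $S=DF_0(x)$, $\hat x=x/\|x\|$ and $u=\|F_0(x)\|/\|x\|$. Under $\mathbb P_x$, the matrix $J$ has the law of
$$S'+G(I-\hat x\hat x^\top),\qquad S'=S-F_0(x)x^\top/\|x\|^2.$$
Work in an orthonormal basis containing $\hat x$. By (4), $\det(J^\top J+\eta^2I)$ is convex in the column $J\hat x$. Jensen's inequality and Lemma 2.1 then give
$$\mathbb E_x\det(J^\top J+\eta^2I)\le\mathbb E\,e^{g_{S'+G}(\eta)}\le(\eta+\sqrt N+2)^2e^{\Lambda_{S'}(\eta)}.$$

Each column of $\binom{sI}{S}$ is at distance at least $s$ from the span of the others. Passing from $S$ to $S'$ moves one column by $u$, so
$$e^{g_{S'}(s)/2}\le(1+u/s)e^{g_S(s)/2}.$$
The maximizer for $\Lambda_{S'}(\eta)$ is at least $\eta$. Hence $e^{\Lambda_{S'}(\eta)/2}\le(1+u/\eta)e^{\Lambda_S(\eta)/2}$. By Lemma 2.2 and (3), the integrand of $\mathcal I$ is at most
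$$(Ne^\kappa)^{O(1)}\sum_{s\in\mathcal S}p(x)(1+u)\,e^{(g_S(s)-s^2)/2}. \tag{5}$$

Cover $\Omega_\rho$ by $O(N)$ shells $a/(1+1/N)\le\|x\|\le a$ with $a\ge\rho/4$. Rescale each shell to $a=1$. This replaces $f$ by the $\ell$-Lipschitz map $f(a\,\cdot)/a$ and $b$ by $b/a$. On the rescaled shell,
$$\|x\|^{-N}\le e,\qquad \|F_0\|\le u\le2\|F_0\|,\qquad s^2\ge s^2\|x\|^2.$$
So each summand of (5) is at most $2e$ times the density of $\nu_s$.

The slab in the statement is mapped into $\{|x_i|\le4tq_i\}$. Moreover $q_i\le s\|Q^{-1}e_i\|$, because $s\ge1$. Both bounds now follow from Lemma 2.3. $\square$

We recall the Kac–Rice formula in the form we need. Here $\mathcal H^K$ is Hausdorff measure, which is counting measure when $K=0$.

**Lemma 2.5** (Kac–Rice formula [16, Chapter 6]). *Let $\mathcal U\subset(\mathbb R^N\setminus\{0\})\times\mathbb R^K$ be open. Let $\Psi(x,y)=Ax+\varphi(x,y)$, with $\varphi$ smooth and deterministic, and let $p_u$ be the density of $\Psi(u)$ at $0$. For every measurable $w\ge0$,*
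$$\mathbb E\int_{\Psi^{-1}(0)}w(u,A)\,d\mathcal H^K(u)=\int_{\mathcal U}p_u\,\mathbb E\big[w(u,A)\det(D\Psi D\Psi^\top)^{1/2}\,\big|\,\Psi(u)=0\big]\,du.$$

The usual hypothesis that $0$ is almost surely a regular value holds by Sard's theorem, since $\Psi$ is a submersion in $A$. Both sides define measures in $(u,A)$, so the formula for continuous weights implies it for measurable ones.

We now take $f(x)=B|x|$ and put
$$Z_1=Z(64\ell^2),\qquad \rho_0=\|(A_0A_0^\top+I)^{-1/2}b\|,\qquad \gamma=2\sqrt N+2\sqrt{N+\log(1/\delta)}.$$

**Theorem 2.6.** *The bound of Theorem 1.1(i) holds. Moreover, there is $\Theta=e^{O(L)}$ such that the following event $\mathcal R$ has probability at least $1-\delta/4$: we have $\|G\|\le\gamma$, and every solution $x$ satisfies*
$$\rho_0/\Theta\le\|x\|\le\Theta\rho_0,\qquad |x_i|>q_i\|x\|/\Theta\quad(1\le i\le N). \tag{6}$$

*Proof.* Take $\kappa=64\ell^2$. Apply Lemma 2.5 on each open orthant with the weight
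$$\det\big(I+\eta^2(J^\top J)^{-1}\big)^{1/2}\ge\max\{1,\eta\|J^{-1}\|\}.$$
Proposition 2.4 and (3) give, for every $\rho$,
$$\mathbb E\sum_{x\in\mathrm{Sol}\cap\Omega_\rho}(1+\|J^{-1}\|)\le Z_2:=2\sqrt{N+1}\,Z_1.$$

Suppose $\|G\|\le\gamma$, and put $\gamma'=1+\gamma+\ell$. A solution satisfies $b=Jx$ with $\|J-A_0\|\le\gamma+\ell$. Hence $\rho_0\le\gamma'\|x\|$. In the other direction,
$$\|x\|\le\big(\|J^{-1}A_0\|+\|J^{-1}\|\big)\rho_0\le\gamma'(1+\|J^{-1}\|)\rho_0.$$
Let $n_j$ be the number of solutions with $2^j\rho_0\le\|x\|<2^{j+1}\rho_0$. We obtain
$$\mathbb E\big[n_j\mathbf 1_{\|G\|\le\gamma}\big]\le Z_2\min\{1,\gamma'2^{-j}\}, \tag{7}$$
and the left side vanishes when $2^{j+1}\le1/\gamma'$. Also $\mathbb P(\|G\|>\gamma)\le e^{-2N}\delta^2$, and $|\mathrm{Sol}|\le2^N$ almost surely. Summing (7) over $j$, with $\delta=1/2$, proves Theorem 1.1(i).

Now let $\Theta\ge\gamma'$. By (7), the probability that $\|G\|\le\gamma$ and some solution violates the norm bounds in (6) is at most $4Z_2\gamma'/\Theta$. The remaining solutions lie in $O(\log\Theta)$ dyadic shells. By the second bound of Proposition 2.4, the expected number of them that violate the last condition in (6) is $O(NZ_1\Theta^{-1/2}\log\Theta)$. It suffices to take $\Theta=e^{CL}$ with $C$ large. $\square$

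## 3 Convergence

We use three large absolute constants $C_1$, $\lambda$ and $C_0$, chosen in this order. Here $C_1\ge4$ is an integer. Let $T$ be an even integer in $[C_0L,2C_0L]$, and put
$$K=C_1T,\qquad \mu=\frac{2^{-T/2}}{2\sqrt N}.$$
By (2), $\eta^2=\kappa(1-\tau_{A_0}(\omega))$, and $\omega$ increases continuously with $\kappa$. So $\eta$ at least doubles as $\kappa$ runs through $[T,4T]$. We fix $\kappa\in[T,4T]$ such that $\eta$ is a power of two.

Let $W\in\mathbb R^{N\times K}$ be standard Gaussian and independent of $A$. Put
$$\widetilde W=\eta W/\sqrt K,\qquad M=[A,\widetilde W].$$
Let $X$ be the orthonormal basis of $\ker M$ obtained by applying the Gram–Schmidt process to $\binom{-A^{-1}\widetilde W}{I}$. The pseudoinverse of $M$ satisfies
$$M^+v=(I-XX^\top)\binom{A^{-1}v}{0},\qquad \|M^+v\|^2=v^\top(MM^\top)^{-1}v. \tag{8}$$
Finally, let $k(t)=t^2\tau_A(t)$, a smooth count of the singular values of $A$ below $t$, and let $\zeta=\lambda\eta$.

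**Lemma 3.1.** *The following event $\mathcal G$ has probability at least $1-\delta/4$:*
$$k(\zeta)+\zeta^2\ge\lambda\kappa/2,\qquad MM^\top\succeq\tfrac12(AA^\top+\eta^2I),\qquad \|W\|\le\sqrt N+2\sqrt K.$$

*Proof.* Write $\Lambda=\Lambda_{A_0}$. By Lemma 2.1, (3) and Markov's inequality,
$$|g_A(t)-\Lambda(t)|\le\kappa/4\qquad\text{for }t\in\{\eta/2,\eta,\zeta,2\zeta\},$$
except with probability $(\lambda NT)^{O(1)}e^{-T/8}$. Assume these four inequalities.

The maximizer $s$ for $\Lambda(\zeta)$ is at least $\omega$. Using it as a test point for $\Lambda(2\zeta)$ gives
$$\Lambda(2\zeta)-\Lambda(\zeta)\ge2s\zeta-3\zeta^2\ge2\lambda\kappa-3\zeta^2.$$
Since $g_A(2\zeta)-g_A(\zeta)\le3k(\zeta)$, the first assertion follows.

Using $\omega$ as a test point for $\Lambda(\eta/2)$ gives $\Lambda(\eta)-\Lambda(\eta/2)\le\kappa$. Since $g_A(\eta)-g_A(\eta/2)\ge\frac34k(\eta)$, we get $k(\eta)\le2\kappa\le8T$.

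Let $P=(AA^\top+\eta^2I)^{-1/2}$ and $\Sigma=\eta^2P^2$. Then
$$PMM^\top P=I+\widehat\Sigma-\Sigma,$$
where, given $A$, the matrix $\widehat\Sigma$ is the sample covariance of $K$ independent $\mathcal N(0,\Sigma)$ vectors. By [17], if $\|\Sigma\|\le1$, $t\ge1$ and $\operatorname{tr}\Sigma+t\le K$, then
$$\|\widehat\Sigma-\Sigma\|\le C\sqrt{(\operatorname{tr}\Sigma+t)/K}$$
with probability at least $1-e^{-t}$. Here $\operatorname{tr}\Sigma=k(\eta)\le8T$. Taking $t=T$ and $C_1$ large proves the second assertion.

The third assertion fails with probability at most $e^{-K/2}$. For large $C_0$ the failure probabilities add up to at most $\delta/4$. $\square$

On $\mathcal G$ we have $\|M^+\|\le\sqrt2/\eta\le2\sqrt N$, which is far too weak to give a contraction. The next lemma shows that $M^+$ is much smaller on vectors built from a solution by a few linear solves.

Let $x$ have no zero component, and suppose that $v_0:=b-B|x|\ne0$. This excludes only a Lebesgue null set of $x$. Put $J=A+B\operatorname{diag}(\operatorname{sign}x)$. Let $\mathbb P_x^*$ be the probability law whose density with respect to $\mathbb P_x$ is proportional to $|\det J|$. Under this law $Ax=v_0$.

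**Lemma 3.2.** *Fix $x$ as above and fix $W$. Let $v_1,\dots,v_m\in\mathbb R^N$, with $m\le2K$, be such that each $v_t$ is a measurable function of $A^{-1}v_1,\dots,A^{-1}v_{t-1}$. Let $V=\operatorname{span}(v_0,\dots,v_m)$. Then*
$$\mathbb P_x^*\Big(\mathcal G\text{ holds and }\|M^+v\|>\frac{\|v\|}{2\ell}\text{ for some }v\in V\Big)\le e^{-T}.$$

*Proof.* We reveal the vectors $z_t=A^{-1}v_t$ one at a time, starting from $z_0=x$. If $v_t$ lies in the span of its predecessors, nothing is revealed.

Otherwise, consider the map $A\mapsto A^{-1}v_t$ on the affine space $\{A:Az_i=v_i,\ i<t\}$. Its derivative is $\dot A\mapsto-A^{-1}\dot Az_t$, and its normal Jacobian is
$$\operatorname{dist}\big(z_t,\operatorname{span}(z_0,\dots,z_{t-1})\big)^N/|\det A|.$$
By the coarea formula, conditioning on $z_t$ restricts the density to $\{Az_t=v_t\}$ and multiplies it by $|\det A|$, up to normalization.

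Let $p=\dim V\le2K+1$. After the last step, $A$ has conditional density proportional to
$$e^{-\|A-A_0\|_F^2/2}\,|\det A|^{p-1}\,|\det J| \tag{9}$$
on $\{A:Az_t=v_t,\ 0\le t\le m\}$.

Use orthonormal bases adapted to $V$ for the rows and to $A^{-1}V$ for the columns. Then
$$A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},$$
where $A_{11}\in\mathbb R^{p\times p}$ is already revealed. Condition on $A_{22}$ as well. The factor $\det A$ in (9) does not involve $A_{12}$. So the law of $A_{12}$ is that of $\bar A+\Gamma$, with $\bar A$ fixed and $\Gamma$ standard Gaussian, reweighted by $|\det J|$.

Now $\det J$ is a polynomial of degree at most $p$ in $\Gamma$. For such a polynomial $\pi$, hypercontractivity gives $\|\pi\|_4\le3^{p/2}\|\pi\|_2$ [18, Chapter 5]. Hölder's inequality then gives $\|\pi\|_2\le3^p\|\pi\|_1$. Thus an event of Gaussian probability $\alpha$ has probability at most $3^p\sqrt\alpha$ after reweighting.

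Put $\Sigma=\zeta^2(A_{22}^\top A_{22}+\zeta^2I)^{-1}$. By the Schur complement formula, the upper left block of $(AA^\top+\zeta^2I)^{-1}$ is $Y^{-1}$, where
$$Y=\zeta^2I+A_{11}A_{11}^\top+A_{12}\Sigma A_{12}^\top.$$
We claim that, with conditional probability at least $1-e^{-T}$, either $\mathcal G$ fails or $Y\succeq\frac{\lambda\kappa}{16}I$.

This is immediate if $\zeta^2\ge\lambda\kappa/4$. Otherwise $\mathcal G$ forces $k(\zeta)\ge\lambda\kappa/4$. Since $A^\top A\succeq0\oplus A_{22}^\top A_{22}$, we have $k(\zeta)\le p+\operatorname{tr}\Sigma$. We may therefore assume $\operatorname{tr}\Sigma\ge\lambda\kappa/4-p$, a condition that does not involve $A_{12}$.

Let $\Pi$ be the orthogonal projection onto $\ker(\bar A\Sigma^{1/2})$, and put $\Sigma'=\Sigma^{1/2}\Pi\Sigma^{1/2}$. For $\lambda$ large compared with $C_1$,
$$Y\succeq\Gamma\Sigma'\Gamma^\top,\qquad 0\preceq\Sigma'\preceq I,\qquad \operatorname{tr}\Sigma'\ge\lambda\kappa/4-2p\ge\lambda\kappa/8.$$
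For a fixed unit vector $a\in\mathbb R^p$, Bernstein's inequality [14] gives
$$\mathbb P\big(|a^\top\Gamma\Sigma'\Gamma^\top a-\operatorname{tr}\Sigma'|>\tfrac14\operatorname{tr}\Sigma'\big)\le2e^{-c\operatorname{tr}\Sigma'}.$$
Take a union bound over a $\frac14$-net of the sphere with at most $9^p$ points. It shows that $\Gamma\Sigma'\Gamma^\top\succeq\frac12(\operatorname{tr}\Sigma')I$, except with Gaussian probability $2\cdot9^pe^{-c\lambda\kappa/8}$. For large $\lambda$, the reweighted probability is at most $e^{-T}$. This proves the claim.

When $\mathcal G$ holds and $Y\succeq\frac{\lambda\kappa}{16}I$, every $v\in V$ satisfies
$$\|M^+v\|^2\le2v^\top(AA^\top+\eta^2I)^{-1}v\le2\lambda^2v^\top(AA^\top+\zeta^2I)^{-1}v\le\frac{32\lambda}{\kappa}\|v\|^2.$$
This is at most $\|v\|^2/(4\ell^2)$ once $C_0\ge128\lambda$. $\square$

We can now define the iteration. For $\xi\in\mathbb R^K$ and $u=(x,y)\in\mathbb R^{N+K}$ put
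$$H_\xi(u)=X\xi+M^+(b-f_\mu(x)),\qquad u_0=0,\quad u_{t+1}=H_\xi(u_t), \tag{10}$$
and write $u_t=(x_t,y_t)$. The fixed points of $H_\xi$ are exactly the solutions of (1) with $X^\top u=\xi$.

For each *level* $j=2,\dots,T/2$, let $r_j=2^{-j}$ and
$$\mathcal L_j=\frac{r_j}{\sqrt K}(\mathbb Z^K+\theta_j),$$
where the shifts $\theta_j$ are independent and uniform on $[0,1)^K$. Every point of $\mathbb R^K$ is within $r_j/2$ of $\mathcal L_j$. We say that $\xi\in\mathcal L_j$ *passes* at level $j$ if:

- (a) $\|y_T\|\le2r_j$ and $\frac12\le\|x_T\|\le3$;
- (b) $\|u_{T+1}-u_T\|\le2^{2-T}$;
- (c) $I-DH_\xi(u_T)$ is invertible, and its inverse has norm at most $4\sqrt N$.

**Theorem 3.3.** *Outside an event of probability at most $NTZ_1e^{-T}$, the event $\mathcal G$ implies the following. Let $x^*$ be any solution with $1\le\|x^*\|<2$, and put $u^*=(x^*,0)$. At every level $j$, the point $\xi_j\in\mathcal L_j$ nearest to $X^\top u^*$ passes, and its iterates satisfy*
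$$\|u_t-u^*\|\le2r_j\qquad\text{for }t\in\{T-1,T\}. \tag{11}$$

*Proof.* Condition on $W$ and on the shifts. Fix $x^*$, a level $j$ and an index $i\le N$. Apply Lemma 3.2 to the following vectors, in this order:

1. the $K$ columns of $W$, whose solves determine $X$ and $\xi_j$;
2. the vectors $b-f_\mu(x_t)$ for $0\le t\le T$;
3. the vectors $[Df_\mu(x_T),0]\,E^te_i$ for $0\le t<T$, where $E=DH_{\xi_j}(u_T)=-M^+[Df_\mu(x_T),0]$.

By (8), each vector is a function of the preceding solves. There are $K+2T+1\le2K$ of them.

By a union bound over $(j,i)$, the inequality $\|M^+v\|\le\|v\|/(2\ell)$ holds on all the corresponding spans whenever $\mathcal G$ holds, except with $\mathbb P^*_{x^*}$-probability $NTe^{-T}$. By Lemma 2.5 and Proposition 2.4, the expected number of exceptional solutions is at most
$$NTe^{-T}\int_{\Omega_1}p(x)\,\mathbb E_x|\det J|\,dx\le NTZ_1e^{-T}.$$

Consider a solution that is not exceptional. We have $u^*=XX^\top u^*+M^+v_0$, where $v_0=b-B|x^*|$. Hence
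$$u_{t+1}-u^*=X(\xi_j-X^\top u^*)+M^+\big(B|x^*|-f_\mu(x_t)\big).$$
The argument of $M^+$ lies in the span and has norm at most $\ell(\|x_t-x^*\|+\mu\sqrt N)$. Therefore
$$\|u_{t+1}-u^*\|\le\tfrac12\big(r_j+\mu\sqrt N+\|u_t-u^*\|\big),$$
and by induction $\|u_t-u^*\|\le r_j+\mu\sqrt N+2^{1-t}$. This gives (11), condition (a), and $\|u_1\|\le4$.

In the same way, $\|u_{t+1}-u_t\|\le\frac12\|u_t-u_{t-1}\|$ for $1\le t\le T$. This gives (b).

Finally, $\|E^te_i\|\le2^{-t}$ for $i\le N$ and $t\le T$, and the last $K$ columns of $E$ vanish. So $\|E^t\|\le\sqrt N\,2^{-t}$ for $1\le t\le T$. In particular, the $T$-th power of $E$ has norm at most $\frac12$. Summing the Neumann series in blocks of length $T$ gives $\|(I-E)^{-1}\|\le2(1+\sqrt N)$, which implies (c). $\square$

## 4 Algorithm

We first show that few grid points pass. The bound is the same at every level.

**Proposition 4.1.** *Let $N_j$ be the number of points of $\mathcal L_j$ that pass. Then $\mathbb E[N_j\mathbf 1_{\mathcal G}]\le e^{O(T)}$.*

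*Proof.* Let $\mathcal M_j$ be the set of solutions $(x,y)$ of (1) with $x\in\Omega_1$ and $\|y\|\le3r_j$. This set does not depend on the shifts.

a) On $\mathcal G$, every passing $\xi$ lies in $X^\top\mathcal M_j$. Indeed, $DH_\xi$ is Lipschitz with constant $2\sqrt N\ell/\mu$. Consider the map
$$u\mapsto u-(I-DH_\xi(u_T))^{-1}(u-H_\xi(u))$$
on the ball of radius $32\sqrt N\,2^{-T}$ around $u_T$. By (c), its Lipschitz constant is at most $256N^{3/2}\ell\,2^{-T}/\mu$, which is at most $\frac12$ for large $C_0$. By (b) and (c), it moves the center by at most half the radius. So it has a fixed point in the ball, and this is a fixed point of $H_\xi$. The radius is at most $r_j$, so by (a) this point belongs to $\mathcal M_j$.

b) The map $X^\top$ is $1$-Lipschitz. Averaging over $\theta_j$ therefore gives
$$\mathbb E[N_j\mathbf 1_{\mathcal G}]\le(\sqrt K/r_j)^K\,\mathbb E\,\mathcal H^K(\mathcal M_j). \tag{12}$$

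c) Apply Lemma 2.5 to (1), conditionally on $W$. The Jacobian factor is
$$\det\big(JJ^\top+\tfrac{\eta^2}{K}WW^\top\big)^{1/2},\qquad J=A+Df_\mu(x).$$
Fix $y\ne0$ and write $WW^\top=ww^\top+W'W'^\top$. Here $w=Wy/\|y\|$, and $W'$ is an $N\times(K-1)$ standard Gaussian matrix independent of $w$. Equation (1) at $(x,y)$ does not involve $W'$.

For $P\succeq0$ we have
$$\mathbb E\det\big(P+\tfrac{\eta^2}KW'W'^\top\big)\le\det(P+\eta^2I).$$
To see this, diagonalize $P$ and expand in principal minors. By Hadamard's inequality, a principal minor of $W'W'^\top$ of order $i$ has expectation at most $K^i$. We also have
$$\det\big(JJ^\top+\tfrac{\eta^2}Kww^\top+\eta^2I\big)\le(1+\|w\|^2/K)\det(J^\top J+\eta^2I).$$

By Jensen's inequality, for fixed $y$ and $w$ the integral over $x$ is at most $(1+\|w\|^2/K)^{1/2}\,\mathcal I(\Omega_1)$. Here $\mathcal I$ is formed with $f_\mu$ and with the right-hand side $b-\widetilde Wy$. Proposition 2.4 is uniform in the right-hand side, so
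$$\mathbb E\,\mathcal H^K(\mathcal M_j)\le\operatorname{vol}\{\|y\|\le3r_j\}\,\sqrt{N+1}\,Z(\kappa).$$
The unit ball of $\mathbb R^K$ has volume at most $(2\pi e/K)^{K/2}$. Thus (12) is at most $13^K\sqrt{N+1}\,Z(4T)=e^{O(T)}$. $\square$

The algorithm knows neither $\eta$ nor the norms of the solutions, so it tries all relevant values. Below, $C_2$ is a large absolute constant.

**Algorithm [Smoothed-AVE].** Draw $W$, the shifts $\theta_j$, and a number $U$ with $\log_2U$ uniform on $[0,1]$. Compute
$$\rho_A=\big(b^\top(AA^\top+I)^{-1}b\big)^{1/2}.$$
For each power of two $\eta\in[(N+1)^{-1/2},2\sqrt T]$ and each $\rho=2^iU\rho_A$ with $i\in\mathbb Z$, $|i|\le T$, perform the following run, using $b/\rho$ in place of $b$ in (10).

1. At level $2$, test all points of $\mathcal L_2$ of norm at most $3$, and keep those that pass.
2. At each level $j=3,\dots,T/2$, test all points of $\mathcal L_j$ within $2r_j$ of a point kept at level $j-1$. Keep those that pass, without repetitions.
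3. Abandon the run as soon as some level keeps more than $e^{C_2T}$ points.
4. For each point kept at the last level, let $D=\operatorname{diag}(\operatorname{sign}x_T)$. If $A+BD$ is invertible and $(A+BD)^{-1}b$ solves (GAVE), output this vector.

*Proof of Theorem 1.1(ii).* Step 4 outputs only solutions.

There are $O(T^2)$ runs, each with fewer than $T$ levels. By a volume comparison, a ball of radius $O(r_j)$ contains $e^{O(K)}$ points of $\mathcal L_j$, and these can be enumerated coordinate by coordinate. Each test costs $(NT)^{O(1)}$ operations, since (c) is a positive semidefiniteness test. The total cost is $e^{O(T)}$, which has the required form.

It remains to show that all solutions are found. The fractional part of $\log_2(U\rho_A)$ is uniform and independent of $A$, $W$ and the shifts. Condition on it, so that the set of scales $2^{\mathbb Z}U\rho_A$ is deterministic. Call a scale $\rho$ in this set *relevant* if $[\rho,2\rho)$ meets $[\rho_0/\Theta,\Theta\rho_0]$. For large $C_0$ there are at most $T$ relevant scales.

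On $\mathcal R$, the ratio $\rho_A/\rho_0$ lies between $(1+\gamma)^{-1}$ and $1+\gamma$. Hence the algorithm tries every relevant scale with the value of $\eta$ fixed in Section 3. The event $\mathcal G$ is the same for all these runs.

Apply Theorem 3.3 and Proposition 4.1 at each relevant scale. Choose $C_2$ so that, by Markov's inequality, the probability that $\mathcal G$ holds and one of these runs is abandoned is at most $e^{-T}$. Except with probability
$$\delta/4+\delta/4+NT^2Z_1e^{-T}+e^{-T}\le\delta,$$
the events $\mathcal R$ and $\mathcal G$ hold, none of these runs is abandoned, and the conclusion of Theorem 3.3 holds in all of them. The last inequality holds for large $C_0$ because $Z_1=e^{O(L)}$ does not depend on $C_0$.

Take any solution. By (6), it belongs to a relevant scale, and after rescaling we may assume $1\le\|x^*\|<2$. The points $\xi_j$ of Theorem 3.3 satisfy
$$\|\xi_2\|\le3,\qquad \|\xi_j-\xi_{j-1}\|\le\tfrac32r_j.$$
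So all of them are tested and kept.

At the last level put $r=2^{-T/2}$ and $h=x_T-x^*$. From $Mu_T=b-f_\mu(x_{T-1})$ we get
$$Ah=-\widetilde Wy_T+B|x^*|-f_\mu(x_{T-1}).$$
Using (11) and $\eta\le\sqrt K$, we find
$$\|h\|+\|A_0h\|\le r\,(2+2\gamma+2\|W\|+3\ell)\le1/\Theta$$
for large $C_0$. Therefore, by (6),
$$|h_i|\le q_i\|(A_0^\top A_0+I)^{1/2}h\|\le q_i/\Theta<|x_i^*|\qquad(1\le i\le N).$$
Thus $x_T$ has the signs of $x^*$, and step 4 outputs the solution. $\square$

**Remark 1** (Other random matrices). Since $A_0$ is arbitrary, Theorem 1.1 also covers any random data $(A_0,B,b)$ with $\|B\|\le1$ that are independent of $G$.

**Remark 2** (What is certified). Every output is checked exactly. Completeness of the list, and in particular a verdict of unsolvability, holds with probability at least $1-\delta$ but comes without a certificate.

## 5 Lower bounds

We return to (AVE) with $A=A_0+\sigma G$. We use the bounded-occurrence form of the randomized Gap Exponential Time Hypothesis [19, 20]. It asserts that there are constants $\Delta,\alpha,c_0>0$ with the following property. Consider 3-CNF formulas with $m$ variables, each occurring at most $\Delta$ times. No bounded-error randomized algorithm running in time $O(e^{c_0m})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\alpha m$ clauses.

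Given such a formula, encode assignments by $a\in\{\pm1\}^m$. Let $(Pa)_k$ be the sum of the three literal values in clause $k$, so that the clause is violated exactly when $(Pa)_k=-3$. Then $\|P\|\le\sqrt{3\Delta}$. With $e$ the vector of ones, consider the (AVE) in $x=(a,s)$ given by
$$A_0=\begin{pmatrix}0&0\\P&0\end{pmatrix},\qquad b=-\binom e{2e}. \tag{13}$$
Its dimension is $N\le(1+\Delta)m$. Without noise it reads $|a|=e$ and $|s|=Pa+2e$.

**Lemma 5.1.** *Let $\sigma\le\beta/\sqrt N$.*

*(a) For each $\varepsilon>0$, the following holds if $\beta$ is small enough. For every satisfying assignment $\hat a$, the orthant of $\hat x=(\hat a,P\hat a+2e)$ contains a solution with probability at least $\frac12e^{-\varepsilon N}$.*

*(b) If $\beta$ is small enough in terms of $\Delta$ and $\alpha$, if $\|G\|\le4\sqrt N$, and if a solution exists, then some assignment violates fewer than $\alpha m$ clauses.*

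*Proof.* (a) On this orthant,
$$F_0(x):=A_0x-|x|-b=J_0(x-\hat x),$$
where $J_0$ is triangular, $|\det J_0|=1$ and $\|J_0^{-1}\|_\infty\le4$. For $0<w\le1/20$, the set $\Omega=\{\|J_0(x-\hat x)\|_\infty<w\}$ lies in the orthant. Its points satisfy $\|x-\hat x\|\le4w\|\hat x\|$.

Conditionally on $x$ being a solution, the rows of the Jacobian $J$ remain independent. Hence, for $x\in\Omega$,
$$\mathbb E_x|\det J|\ge|\det\mathbb E_xJ|=\Big|\det\Big(J_0-\frac{F_0(x)x^\top}{\|x\|^2}\Big)\Big|=\Big|1-\frac{x^\top(x-\hat x)}{\|x\|^2}\Big|\ge\frac12.$$

The density in Lemma 2.5 is that of $\mathcal N(0,\sigma^2\|x\|^2I)$ at $F_0(x)$. It is at least $\big(\frac{1-4w}{1+4w}\big)^N$ times the density of $\mathcal N(0,\sigma_1^2I)$ at the same point, where $\sigma_1=\sigma(1-4w)\|\hat x\|\le5\beta$. The orthant contains at most one solution almost surely, so the required probability is at least
$$\frac12\Big[\frac{1-4w}{1+4w}\,\mathbb P(5\beta|g|<w)\Big]^N,\qquad g\sim\mathcal N(0,1).$$
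Choose $w$ small, and then $\beta$ small.

(b) Write $\sigma Gx=E=(E_a,E_s)$, so that $\|E\|\le4\beta\|x\|$. The equations are
$$|a|=e+E_a,\qquad |s|=Pa+2e+E_s.$$
They give $\|x\|\le C_\Delta(\sqrt m+\|E\|)$, where $C_\Delta$ denotes constants depending only on $\Delta$. For small $\beta$ it follows that $\|E\|\le C_\Delta\beta\sqrt m$.

Let $\hat a\in\{\pm1\}^m$ have the signs of $a$. Then $\|a-\hat a\|=\|E_a\|$. Every clause $k$ violated by $\hat a$ satisfies $(P(a-\hat a)+E_s)_k\ge1$, because $|s_k|\ge0$. So at most $C_\Delta\beta^2m$ clauses are violated. $\square$

*Proof of Theorem 1.2.* (i) Take the formula with no clauses, and apply Lemma 5.1(a) with $\varepsilon=1/10$. In dimension $m=\min\{N,\lfloor\beta^2/\sigma^2\rfloor\}$, the expected number of solutions is at least $\frac12(2e^{-1/10})^m$.

If $m<N$, use $A_0=0\oplus RI$ and $b=(-e,0)$. For fixed $G$ and large $R$, the contraction principle solves the last $N-m$ equations. It gives the last unknowns as an $O(1/R)$-Lipschitz function of the first $m$ unknowns, vanishing at $0$. Almost surely every solution of the $m$-dimensional system is nondegenerate and has no zero component, so it persists for large $R$. Fatou's lemma completes the proof.

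(ii) Use the formula with no clauses, with $N=m$ and $\varepsilon=1/(10(C+1))$. Put $\sigma=\beta/\sqrt N$ and $p=\frac12e^{-\varepsilon N}$. Since $\mathbb E|\mathrm{Sol}|\ge2^Np$ and $|\mathrm{Sol}|\le2^N$, there are at least $2^Np/2$ solutions with probability at least $p/2$.

With $\delta=p/4$, the algorithm must sometimes list that many solutions. This requires
$$(4N/p)^Ce^{cN/\beta^2}\ge2^Np/2,$$
which fails for $c=\beta^2/2$ and large $N$.

(iii) Suppose such a machine exists. Take $\varepsilon\le1$, and take $\beta$ small enough for both parts of Lemma 5.1. Given a formula, run the machine on the perturbed instance (13), with
$$\sigma=\beta/\sqrt N,\qquad p=\tfrac12e^{-\varepsilon N},\qquad \delta=p/10.$$
Generate the digits of $G$ as they are read.

If the formula is satisfiable, the machine reports solvability with probability at least $0.9p$. If every assignment violates at least $\alpha m$ clauses, it does so with probability at most $e^{-2N}+0.1p\le0.2p$, for large $N$.

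So $O(1/p)$ independent runs distinguish the two cases. The total time is polynomial in $N^Ce^{(C+1)\varepsilon N+cN/\beta^2}$. Choosing $\varepsilon$, then $\beta$, then $c$ small enough makes this $O(e^{c_0m})$, contrary to the hypothesis. $\square$

## Conclusion and Perspectives

Up to factors polynomial in $N/\delta$, the cost of listing the solutions of a Gaussian-perturbed absolute value equation is $e^{\Theta(1/\sigma^2)}$, in the worst case over the unperturbed data. For fixed $\sigma$, the failure probability can be made smaller than any prescribed inverse polynomial in polynomial time.

Several questions remain open. Our constants are large, and we have analysed the algorithm only in exact real arithmetic. The proofs use Gaussian noise and a right-hand side independent of that noise. They therefore do not cover the test family of [1, 5], which has uniform entries and a planted solution. We also do not know whether completeness of the list can be certified at comparable cost.
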